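# Rewards Transfer Along Lie Brackets: Sharp Conditions and Minimax Rates for Regularized Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned by inverse reinforcement learning (IRL) is useful only if it still induces good behavior after the dynamics change. In finite environments, this is guaranteed when two experts act under transition laws separated by a positive principal angle (Schlaginhaufen and Kamgarpour, 2024). We study controlled diffusions with nonparametric rewards, where the experts' environments differ by a passive drift, or *wind*. Here the angle is always zero, and we show that transfer is governed instead by the Lie brackets of the winds. We prove two main results. First, the number of brackets needed to span the state space determines the exact Hölder exponent with which near-optimality of the experts implies transfer. Second, we determine the minimax rate of transfer from demonstrations for generic winds, for every number of experts $K\ge3$ and every dimension $d\ge3$. Three experts give transfer to all winds at the same rate as imitation in the target environment itself. For sufficiently smooth reward classes, two experts never do. For transfer to arbitrary diffusion dynamics, four experts attain the best rate available from any number of winds, three lose exactly a logarithmic factor in sample size, and two lose a polynomial factor.

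## 1 Introduction

The case for learning a reward rather than a policy is that the reward can be optimized again in a new environment (Ng and Russell, 2000). The obstacle is potential shaping (Ng et al., 1999): rewards that induce the same behavior under one transition law can disagree under another. Observing experts under several transition laws can remove this ambiguity (Cao et al., 2021; Rolland et al., 2022).

Schlaginhaufen and Kamgarpour (2024) made this quantitative. They bound the transfer error through the second principal angle between two experts' shaping subspaces, and test the bound in a gridworld whose experts face different winds. They leave open which conditions are necessary, what more than two experts can add, and what happens in continuous state spaces.

We address these questions together in the continuous version of their experiment. A change of wind stands for any change in the uncontrolled drift, such as a current or a slope, that leaves the actuators and the noise unchanged. We ask: *In how many winds must we observe a task, and how must they be arranged, to perform it under dynamics we have never seen?*

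Each additional wind reveals one directional derivative of the unknown potential. This suggests that $d+1$ experts are needed in dimension $d$, and the count is indeed necessary for a linear bound of the kind known in finite environments. For learning from demonstrations, however, the right number does not depend on $d$.

**Contributions**

- We characterize the winds to which a recovered reward transfers exactly. They form a Lie algebra, which can contain directions in which no observed wind blows (Theorem 3.6).
- We give a necessary and sufficient condition for approximate transfer. The best bound on the transfer error $\varepsilon$ in terms of the experts' suboptimality $\hat\varepsilon$ is $\varepsilon\asymp\hat\varepsilon^{\kappa}$, where $\kappa$ is an explicit, strictly decreasing function of the bracket step (Theorem 3.7).
- We give an estimator and matching minimax lower bounds for three or more generic winds, and show that every pair of winds is polynomially worse for transfer to arbitrary dynamics (Theorem 4.1). The minimax rates do not depend on the bracket step.

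All proofs are in the appendix.

## 2 Background

**Notation** The state space is $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with normalized Lebesgue measure. The action set $\mathcal A$ is finite. We write $u[\xi]$ for Fourier coefficients, $\Pi_N$ for the projection onto frequencies $|\xi|\le N$, and $Qu=u-\int u$. With $\mathsf D=(1-\Delta)^{1/2}$, the norm of the Sobolev space $H^t$ is $\|u\|_t=\|\mathsf D^tu\|$, where $\|\cdot\|$ is the $L^2$ norm. Squared norms are summed over actions and over the components of a tuple. For $z:\mathbb T\times\mathcal A\to\mathbb R$, let $\bar z$ be its average over actions, and set
$$z^\circ=z-\bar z,\qquad \|z\|_*=\|z^\circ\|+\|\bar z\|_{-1}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the experts' environments and on the reward and target classes. They never depend on the sample size, the accuracy or the individual reward.

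**Regularized diffusions** We use the entropy-regularized control model of Wang et al. (2020). A *transition law* $P=(f,\Sigma)$ consists of smooth drifts $f(\cdot,a):\mathbb T\to\mathbb R^d$ and a smooth, symmetric, positive definite matrix field $\Sigma$. Action $a$ has generator
$$L_P^av=\operatorname{div}(\Sigma\nabla v)+f(\cdot,a)\cdot\nabla v .$$
Under a measurable policy $\pi(a|x)$, the state starts from the uniform distribution and has generator $L_P^\pi=\sum_a\pi(a|\cdot)L_P^a$.

Fix a discount rate $\rho>0$ and let $\tau$ be an independent exponential time of rate $\rho$. Let $\nu^\pi$ be the density of $x_\tau$, and let $\mu^\pi=\nu^\pi\pi$ be the occupancy measure. The objective is
$$J_P(r,\pi)=\sum_a\int\mu^\pi\,(r-\log\pi),$$
and $\mathsf{SubOpt}_P(r,\pi)=\sup_{\pi'}J_P(r,\pi')-J_P(r,\pi)$. Other temperatures reduce to this case by rescaling $r$.

**Reward equivalence** Define the shaping operator $(S_Pv)(\cdot,a)=\rho v-L_P^av$, which replaces the matrix $E-\gamma P$ of a finite environment. For a $C^1$ reward, the soft Bellman equation $\sum_a\exp(r-S_PV)=1$ has a unique $C^2$ solution $V_P^r$ (Lemma A.2). Define a policy by
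$$\log\pi_P^r=r-S_PV_P^r. \tag{1}$$
Dynkin's formula gives $\sum_a\int\mu^\pi S_Pv=\rho\int v$ for every policy. Hence $\pi_P^r$ is optimal and, as in finite environments (Mei et al., 2020),
$$\mathsf{SubOpt}_P(r,\pi)=\int\nu^\pi\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_P^r(\cdot|x)\big)\,dx. \tag{2}$$
By uniqueness, adding $S_Pu$ to the reward, for $u\in C^3$, does not change the optimal policy under $P$.

## 3 Transferability

### 3.1 Problem formulation

Fix an integer $s>d$, a radius $R>0$, and the reward class
$$\mathcal R=\{r:\mathbb T\times\mathcal A\to\mathbb R:\ \|r\|_s\le R\}\subset C^1 .$$
Let $P^0=(f,\Sigma)$ be the first expert's transition law. We assume throughout that actions can steer in every direction, as they can in a gridworld.

**Assumption 3.1** (Full actuation). At every $x$, the vectors $f^\circ(x,a)$, $a\in\mathcal A$, span $\mathbb R^d$.

A *wind* is a smooth vector field $b$ on $\mathbb T$. It defines the law $P^b=(f+b,\Sigma)$. There are $K=h+1\ge2$ experts, all optimal for the same $r\in\mathcal R$, under known laws $P^k=P^{b_k}$. Winds are measured relative to the first expert, so $b_0=0$. We abbreviate the subscript $P^k$ by $k$ and write
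$$X_k=b_k\cdot\nabla,\qquad\text{so that}\qquad S_k=S_0-X_k .$$

We consider two classes of targets:
$$\mathcal P_0=\{P^b:\|b\|_{C^1}\le M\},\qquad \mathcal P_1=\{(f',\Sigma'):|f'|\le M,\ M^{-1}I\preceq\Sigma'\preceq MI\}.$$
Here $M\ge1$ is any constant large enough that $(0,\Sigma)\in\mathcal P_1$. The class $\mathcal P_0$ contains new winds. The class $\mathcal P_1$ also allows new actuators and new noise, and its members need not satisfy Assumption 3.1.

**Definition 3.2** (Transfer modulus). For $j\in\{0,1\}$, let
$$\varepsilon_j(\hat\varepsilon)=\sup\Big\{\mathsf{SubOpt}_P(r,\pi_P^{\hat r}):\ P\in\mathcal P_j,\ r,\hat r\in\mathcal R,\ \max_k\mathsf{SubOpt}_k(\hat r,\pi_k^r)\le\hat\varepsilon\Big\}.$$

In the terminology of Schlaginhaufen and Kamgarpour (2024), this is the smallest $\varepsilon$ for which $\hat\varepsilon$-optimality of the experts guarantees $\varepsilon$-transferability to $\mathcal P_j$.

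### 3.2 Related work

For finite environments and known policies, Cao et al. (2021) and Rolland et al. (2022) give linear algebraic conditions for identifiability. The latter also characterize exact transfer to a given target. The closest result to ours is the two-expert bound $\varepsilon\lesssim\hat\varepsilon/\sin^2(\theta_2/2)$ of Schlaginhaufen and Kamgarpour (2024), where $\theta_2$ is the smallest angle between the shaping subspaces modulo constants. For more experts, they use the best pair.

Schlaginhaufen and Kamgarpour (2026) extend identifiability to Borel spaces and prove fast rates, with a local minimax lower bound, for finite-dimensional linear rewards. Villin et al. (2026) select dynamics actively and obtain fast transfer rates for linear rewards in finite environments. Hao et al. (2026) and Tran et al. (2026) bound the target regret of rewards estimated in a source environment. To our knowledge, no earlier work relates reward transfer to Lie brackets or determines how its nonparametric minimax rate depends on the number of experts.

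Our analytic tools are classical: hypoellipticity (Hörmander, 1967), the sharp subelliptic estimate (Rothschild and Stein, 1976), and privileged coordinates (Bellaïche, 1996).

**Limitations** The guarantees based on angles or on a finite number of features do not cover $\mathcal R$. The angle condition fails for every choice of winds.

**Example 3.3.** Let $u=\cos(\xi\cdot x)$. As $|\xi|\to\infty$, we have $\|QS_0u\|\asymp|\xi|^2$, whereas $\|S_ku-S_lu\|\lesssim|\xi|$. The infimal angle between the shaping subspaces of any two experts, modulo constants, is therefore zero.

### 3.3 Theoretical insights

We first relate suboptimality to reward errors. The action-independent part of an error matters only in $H^{-1}$, because the noise averages it out.

**Lemma 3.4.** Let $r,r'\in C^1$ and $u\in H^{s+2}$. Uniformly over $P$ in $\mathcal P_0\cup\mathcal P_1\cup\{P^0,\dots,P^h\}$ and over policies $\pi$,
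$$\mathsf{SubOpt}_P(r,\pi)\gtrsim\|\pi-\pi_P^r\|^2,\qquad \mathsf{SubOpt}_P(r,\pi_P^{r'})\lesssim\|r-r'-S_Pu\|_*^2. \tag{3}$$
Consequently, for $j\in\{0,1\}$,
$$\sup_{P\in\mathcal P_j}\mathsf{SubOpt}_P(r,\pi_P^{r'})\lesssim\|r-r'-S_0u\|^2+\|Qu\|_j^2. \tag{4}$$

Transfer to $\mathcal P_j$ thus follows once we recover the potential $u$ in $H^j$. The experts reveal only its derivatives $X_1u,\dots,X_hu$. But if $X_1u=X_2u=0$, then also $[X_1,X_2]u=X_1X_2u-X_2X_1u=0$, and this bracket may point in a new direction.

Call the fields $X_k$ brackets of length one. The *step* $m^\star$ is the least $m$ such that the iterated brackets of length at most $m$ span $\mathbb R^d$ at every point. We set $m^\star=\infty$ if there is no such $m$. Finiteness of $m^\star$ is Hörmander's condition.

By (1), the tuple of the experts' log-policies lies in the linear space
$$\mathcal Z=\big\{z=(\tilde r-S_ku_k)_{k=0}^h:\ \tilde r\in L^2,\ u_0,\dots,u_h\in H^2\big\}.$$
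Write $\mathcal E(w)=\|w\|^2+\sum_{k=1}^h\|X_kw\|^2$.

**Lemma 3.5.** If $m^\star<\infty$, then for every $z=(\tilde r-S_ku_k)_k\in\mathcal Z$,
$$\|Qu_0\|_{-1+1/m^\star}^2\lesssim\mathcal E(\mathsf D^{-1}Qu_0)\lesssim\|z\|^2 .$$

### 3.4 Necessary and sufficient conditions for transferability

We say that *exact transfer to $P$ holds* if any two rewards in $\mathcal R$ with the same optimal policies under $P^0,\dots,P^h$ also have the same optimal policy under $P$.

**Theorem 3.6.** Let $\mathcal I=\{u\in H^{s+2}:X_1u=\dots=X_hu=0\}$. Exact transfer to $P^b$ holds if and only if $b\cdot\nabla u=0$ for all $u\in\mathcal I$. These winds form a Lie algebra that contains $b_1,\dots,b_h$ and is closed under multiplication by smooth functions. Exact transfer to every transition law holds if and only if $\mathcal I$ consists of constants, which is the case when $m^\star<\infty$.

When the experts are only approximately optimal for the recovered reward, each bracket has a cost, which we can determine exactly.

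**Theorem 3.7.** For $j\in\{0,1\}$ and integers $m\ge1$, let
$$\kappa_{j,m}=\frac{s+2-j}{s+3-1/m}.$$
As $\hat\varepsilon\to0$, we have $\varepsilon_j(\hat\varepsilon)=O(\hat\varepsilon^{\kappa_{j,m}})$ if and only if $m^\star\le m$. If $m^\star<\infty$, then
$$\varepsilon_j(\hat\varepsilon)\asymp\hat\varepsilon^{\,\kappa_{j,m^\star}} .$$

*Sketch of proof.* Lemma 3.5 makes the error in the potential small in $H^{-1+1/m^\star}$, and elliptic regularity bounds it in $H^{s+2}$. Interpolation and (4) give the upper bound. For the lower bound, we concentrate a potential near a box that has width $\delta^m$ in a direction reached only by brackets of length $m$. Derivatives along the observed winds then cost a factor $\delta^{-1}$, while a new wind can cost $\delta^{-m}$. See Appendix C. ∎

In particular, a linear bound $\varepsilon\lesssim\hat\varepsilon$ holds if and only if $j=0$ and the winds span $\mathbb R^d$ at every point. This requires $K\ge d+1$.

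## 4 Algorithm

A *demonstration* consists of a state trajectory $(x_t)_{t\le\tau}$ and an action drawn from the expert's policy at $x_\tau$. The terminal state-action pair is then a sample from the occupancy measure. Given $n$ independent demonstrations from each expert, the minimax transfer risk is
$$\mathfrak M_j(n)=\inf_{\hat r}\ \sup_{r\in\mathcal R}\ \mathbb E\sup_{P\in\mathcal P_j}\mathsf{SubOpt}_P(r,\pi_P^{\hat r}),$$
where $\hat r$ ranges over estimators with values in $C^1$.

For $h\ge2$, we call the winds *regular* if $m^\star<\infty$ and $0$ is a regular value of the map
$$H_0:\mathbb T\times\mathbb S^{h-1}\to\mathbb R^d,\qquad H_0(x,\omega)=\sum_{k=1}^h\omega_kb_k(x).$$
The second condition holds trivially if the winds are linearly independent at every point. Regular tuples are open and dense in the $C^\infty$ topology (Appendix D.1).

**Theorem 4.1.** Let $d\ge3$ and fix $K$. As $n\to\infty$, the following bounds hold. The lower bounds hold for all winds, and the upper bounds hold for all regular winds.

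| Experts | New winds: $\mathfrak M_0(n)$ | Arbitrary dynamics: $\mathfrak M_1(n)$ |
|---|---|---|
| $K=2$ | $\gtrsim n^{-\frac{2s}{2s+d}}+n^{-\frac{2(s+2)}{2s+d+5}}$ | $\gtrsim n^{-\frac{2(s+1)}{2s+d+5}}$ |
| $K=3$ | $\asymp n^{-\frac{2s}{2s+d}}$ | $\asymp(n/\log n)^{-\frac{2(s+1)}{2s+d+4}}$ |
| $K\ge4$ | $\asymp n^{-\frac{2s}{2s+d}}$ | $\asymp n^{-\frac{2(s+1)}{2s+d+4}}$ |

The upper bounds are attained by one estimator that uses only terminal state-action pairs. The lower bounds also apply to learners that output a separate policy for each target. The lower bound $n^{-2s/(2s+d)}$ holds even for a single target in which demonstrations are available.

The last statement identifies $n^{-2s/(2s+d)}$ as the rate of plain imitation. With three experts, transfer to all winds therefore costs only a constant factor more than imitation. For $s>2d$, two experts are polynomially slower. For arbitrary dynamics, a fourth expert removes a logarithm, and no further wind improves the rate.

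These rates do not follow from Theorem 3.7. Inserting the imitation rate for $\hat\varepsilon$ gives a polynomially worse bound unless $j=0$ and $m^\star=1$. The modulus is determined by the worst-observed potential, whereas sampling noise is spread over all potentials, few of which are poorly observed. The next lemma makes this precise. Define
$$g(\xi)=\sup_{0\ne w\in H^1}\frac{|w[\xi]|^2}{\mathcal E(w)} .$$

**Lemma 4.2.** For $d\ge3$, regular winds and $\Lambda\ge2$,
$$\sum_{|\xi|\le\Lambda}g(\xi)\lesssim\begin{cases}\Lambda^{d-2}\log\Lambda,&h=2,\\ \Lambda^{d-2},&h\ge3.\end{cases}$$

Observing the full gradient would give $g(\xi)=(1+|\xi|^2)^{-1}$, and a sum of the same order $\Lambda^{d-2}$. So three directional derivatives are, on average, as informative as all $d$. The distinction between one, two and three directions parallels the growth of effective resistance in lattices, which is known to govern estimation from relative measurements (Barooah and Hespanha, 2007).

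Like Hotz and Miller (1993), we first estimate the experts' policies and then invert linear relations. By Lemma 3.5, for each $\xi\ne0$ the map $z\mapsto u_0[\xi]$ is a well-defined bounded linear functional on $\mathcal Z$. Let $\phi_\xi$ be its Riesz representer in the $L^2$ closure of $\mathcal Z$, with real and imaginary parts represented separately. Then
$$\langle\phi_\xi,z\rangle=u_0[\xi],\qquad\|\phi_\xi\|^2\lesssim|\xi|^2g(\xi). \tag{5}$$
The representers depend only on the experts' transition laws.

By Lemma A.2, the experts' occupancy densities take values in a fixed interval $[c,C]\subset(0,\infty)$. Choose $\Gamma\in C_c^\infty(\mathbb R^{\mathcal A};\mathbb R^{\mathcal A})$ with $\Gamma(y)_a=\log(y_a/\sum_{a'}y_{a'})$ on $[c,C]^{\mathcal A}$.

> **Algorithm 1: Multi-wind IRL**
>
> **Input:** terminal pairs $(x_i^k,a_i^k)$ for $1\le i\le n$ and $0\le k\le h$.
>
> 1. Set $N=n^{1/(2d)}$, $N'=n^{1/(2s+d)}$ and $\Lambda=(n/\lambda_n)^{1/(2s+d+4)}$, where $\lambda_n=\log n$ if $K=3$ and $\lambda_n=1$ if $K\ge4$.
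> 2. Estimate the log-policies by $\hat\ell_k=\Gamma(\hat\mu_k)$, where
> $$\hat\mu_k(x,a)=\frac1n\sum_{i=1}^n\mathbf 1\{a_i^k=a\}\sum_{|\xi|\le N}e^{\mathrm i\xi\cdot(x-x_i^k)}.$$
> 3. Estimate the potential by $\hat V=\operatorname{Re}\sum_{0<|\xi|\le\Lambda}\langle\phi_\xi,\hat\ell\rangle e^{\mathrm i\xi\cdot x}$.
>
> **Return:** $\hat r=\Pi_{N'}\hat\ell_0+S_0\hat V$.

## 5 Examples

**North and east winds.** Let $d=2$, with one expert in a constant north wind and one in an east wind of equal strength. Then $b_1$ is proportional to $(1,-1)$, and $\cos(x_1+x_2)\in\mathcal I$. By Theorem 3.6, exact transfer to a south wind fails. Thus the transfer that Schlaginhaufen and Kamgarpour (2024) observe on a finite grid does not carry over to the periodic diffusion model. Adding an expert in still air gives $m^\star=1$ and restores it.

**Three experts in any dimension.** Let $d\ge3$. Let $\varphi_2,\dots,\varphi_d$ be the functions $\cos lt$ and $\sin lt$ for $1\le l\le\lfloor(d-1)/2\rfloor$, together with the constant $1$ if $d$ is even. They form a fundamental system of a linear differential equation, so their Wronskian never vanishes. Take a uniform wind and a shear,
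$$b_1=e_1,\qquad b_2=\sum_{i=2}^d\varphi_i(x_1)e_i .$$
Bracketing $b_2$ with $b_1$ a total of $l$ times gives $\sum_i\varphi_i^{(l)}(x_1)e_i$, up to sign. Hence $m^\star=d-1$. The two winds are pointwise independent, so they are regular, and the row $K=3$ of Theorem 4.1 applies. Adding $b_3=\sum_i\varphi_i'(x_1)e_i$ gives a regular family with $K=4$.

## 6 Conclusion

**Summary** For experts that differ by a wind, the common first integrals of the winds determine exact transfer, and their bracket step determines the modulus of approximate transfer. For three or more generic winds, the minimax rate depends on the environments only through their number, and stops improving at four.

**Limitations and future work** For $K=2$ we prove only lower bounds, and we do not claim that they are attained. We assume a periodic state space, finitely many actions, nondegenerate noise, and known, fully actuated source dynamics. The thresholds of three and four experts concern changes of wind, and changes of actuators can be more informative. Our constants are not explicit and depend on the winds and the dimension. We do not analyze the cost of computing the representers $\phi_\xi$.

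## References

- D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.
- P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 27, 2007.
- A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, Birkhäuser, 1996.
- H. Cao, S. N. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.
- L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119, 1967.
- V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.*, 60, 1993.
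- C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 22, 1972.
- J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
- L. P. Rothschild and E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.*, 137, 1976.
- A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024. arXiv:2406.01793.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
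- M. E. Taylor. *Partial Differential Equations III*. Springer, 2011.
- A. Tran, J. Wan, N. Kallus, and A. Bibaut. Scalable multi-task inverse reinforcement learning. arXiv:2610.00758, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. *JMLR*, 21, 2020.

# Appendix

## A Technical lemmas

### A.1 Coverage and regularity

Write $f^\pi=\sum_a\pi(a|\cdot)f(\cdot,a)$.

**Lemma A.1.** For any transition law $P=(f,\Sigma)$, any policy $\pi$ and any $v\in C^2$,
$$c\le\nu^\pi\le C,\qquad\|v\|_1\le C\|(\rho-L_P^\pi)v\|_{-1}.$$
The positive constants depend only on $d$, $\rho$, $\sup|f|$ and the ellipticity bounds of $\Sigma$.

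*Proof.* For a uniformly elliptic divergence-form operator with bounded measurable drift, the transition density has two-sided Gaussian bounds for $0<t\le1$, with constants of the stated kind (Aronson, 1968). Integrating over the uniform initial state bounds the density of $x_t$ above and below for $t\le1$. The time-one kernel on $\mathbb T$ is also bounded above and below, so the Markov property extends the bounds to $t>1$. This proves the first claim.

Let $G=(\rho-L_P^\pi)v$, and let $v_1$ solve $\rho v_1-\operatorname{div}(\Sigma\nabla v_1)=G$. Then $\|v_1\|_1\le C\|G\|_{-1}$. Since $G$ is bounded, $v_2=v-v_1$ lies in $W^{2,p}$ for all finite $p$. It satisfies $(\rho-L_P^\pi)v_2=f^\pi\cdot\nabla v_1$, so the Itô–Krylov formula gives $\rho v_2(x)=\mathbb E_x(f^\pi\cdot\nabla v_1)(x_\tau)$. By Jensen's inequality,
$$\rho^2\|v_2\|^2\le\int\nu^\pi|f^\pi\cdot\nabla v_1|^2\le C\|G\|_{-1}^2 .$$
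Thus $\|v\|\le C\|G\|_{-1}$. Testing the equation for $v$ against $v$ gives $\|v\|_1^2\le C(\|G\|_{-1}+\|v\|)\|v\|_1$, which completes the proof. ∎

We will use the following linearization. Suppose $V,V'$ solve the soft Bellman equation for $r,r'$, with log-policies $\ell,\ell'$. Let
$$\tilde\pi=\int_0^1\operatorname{softmax}(t\ell+(1-t)\ell')\,dt .$$
The function $\log\sum_a\exp$ vanishes at both $\ell$ and $\ell'$, so $\sum_a\tilde\pi(\ell-\ell')=0$. By (1),
$$(\rho-L_P^{\tilde\pi})(V-V')=\sum_a\tilde\pi\,(r-r'). \tag{6}$$

**Lemma A.2.** For $r\in C^1$, the soft Bellman equation has a unique $C^2$ solution. For fixed $P$, uniformly over $r\in\mathcal R$,
$$\|V_P^r\|_{s+2}+\|\log\pi_P^r\|_s+\|\mu^{\pi_P^r}\|_s\lesssim1 .$$
Moreover, $\pi_P^r$ and $\mu^{\pi_P^r}$ are uniformly bounded above and away from zero.

*Proof.* Uniqueness follows from (6) and Lemma A.1. For existence, consider the equations
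$$\rho V-\operatorname{div}(\Sigma\nabla V)=\theta\log\sum_a\exp(r+f\cdot\nabla V),\qquad\theta\in[0,1].$$
At an extremum of a solution we obtain $\rho\|V\|_\infty\le\|r\|_\infty+\log|\mathcal A|$. The right side grows at most linearly in $\nabla V$. The $W^{2,p}$ estimate and interpolation therefore bound $V$ in $W^{2,p}$ for every finite $p$, and hence in $C^{1,\alpha}$, uniformly in $\theta$. The Leray–Schauder theorem and Schauder estimates give a $C^{2,\alpha}$ solution for $\theta=1$ (Gilbarg and Trudinger, 2001, Chapters 6, 9 and 11).

Now let $r\in\mathcal R$. Products and compositions with smooth functions preserve bounded subsets of $H^t\cap L^\infty$, by Moser's estimates (Taylor, 2011, Chapter 13). For $t=1,\dots,s$, a bound on $V$ in $H^{t+1}$ thus bounds the right side in $H^t$, and hence $V$ in $H^{t+2}$. By (1), $\log\pi$ is bounded in $H^s\subset L^\infty$. Finally, $\nu=\nu^\pi$ is bounded and solves
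$$\rho\nu-\operatorname{div}(\Sigma\nabla\nu)=\rho-\operatorname{div}(f^\pi\nu)$$
in distributions. A bound on $\nu$ in $H^t$ gives one in $H^{t+1}$ for $t=0,\dots,s$. This bounds $\mu=\nu\pi$ in $H^s$. The pointwise bounds follow from Lemma A.1 and the bound on $\log\pi$. ∎

In particular, for fixed $P$ and $r,r'\in\mathcal R$,
$$\|\pi_P^r-\pi_P^{r'}\|\asymp\|\log\pi_P^r-\log\pi_P^{r'}\|. \tag{7}$$

### A.2 Proof of Lemma 3.4

The first bound in (3) follows from (2), Pinsker's inequality and Lemma A.1.

For the second, shaping invariance lets us assume $u=0$. Put $\tilde r=r-r'$ and $v=V_P^r-V_P^{r'}$. The right side of (6) is the action average of $\tilde r$ plus $\sum_a\tilde\pi\tilde r^\circ$. Lemma A.1 therefore gives $\|v\|_1\lesssim\|\tilde r\|_*$. If $P$ has drift $f'$, the log-policies satisfy $(\ell-\ell')^\circ=\tilde r^\circ+f'^\circ\cdot\nabla v$, so
$$\|(\ell-\ell')^\circ\|\lesssim\|\tilde r\|_* .$$
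The KL divergence between two softmax distributions is a Bregman divergence of $\log\sum\exp$, whose Hessian is at most $I$ and annihilates constants. It is thus at most $\frac12|(\ell-\ell')^\circ|^2$. Integrating in (2) proves (3).

For (4) with $j=0$, use $S_{P^b}u=S_0u-b\cdot\nabla Qu$ and $\|b\cdot\nabla Qu\|_{-1}\lesssim\|b\|_{C^1}\|Qu\|$. For $j=1$, apply (3) with the constant potential $\int u$, on which $S_P$ and $S_0$ agree, and use $\|S_0Qu\|_*\lesssim\|Qu\|_1$. ∎

### A.3 What one wind reveals

**Lemma A.3.** For a fixed wind $b$ and all $u,v\in H^2$,
$$\|Q(b\cdot\nabla u)\|_{-1}\lesssim\|S_0u-S_{P^b}v\| .$$

*Proof.* Let $z=S_0u-S_{P^b}v=b\cdot\nabla u+S_{P^b}(u-v)$. Then $z^\circ=-f^\circ\cdot\nabla(u-v)$. Assumption 3.1 and compactness of $\mathbb T$ give $\|Q(u-v)\|_1\lesssim\|z\|$. Up to a constant, $S_{P^b}(u-v)$ equals $S_{P^b}Q(u-v)$, whose $H^{-1}$ norm is therefore $\lesssim\|z\|$. Average the identity for $z$ over actions and apply $Q$. ∎

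For lower bounds we use the finite sets of targets
$$\mathcal T_0=\{P^{e_1},\dots,P^{e_d}\}\subset\mathcal P_0,\qquad\mathcal T_1=\{(0,\Sigma)\}\subset\mathcal P_1 .$$

**Lemma A.4.** If $r,r'\in\mathcal R$ and $r-r'=S_0u$ with $u\in H^{s+2}$, then
$$\sum_{P\in\mathcal T_j}\|\pi_P^r-\pi_P^{r'}\|^2\gtrsim\|Qu\|_j^2 .$$

*Proof.* By (7), it suffices to bound the differences of log-policies. These have the form $S_0u-S_Pv$. For $j=0$, Lemma A.3 bounds the sum of their squared norms below by a multiple of $\sum_i\|\partial_iu\|_{-1}^2\ge\frac12\|Qu\|^2$. For $j=1$, we have $(S_0u-S_Pv)^\circ=-f^\circ\cdot\nabla u$, and Assumption 3.1 applies. ∎

### A.4 Proof of Lemma 3.5

We use two published results, valid when $m^\star<\infty$. Every distribution $u$ with $\sum_kX_k^2u=0$ is smooth (Hörmander, 1967). Moreover, by Rothschild and Stein (1976),
$$\|w\|_{1/m^\star}^2\lesssim\mathcal E(w)\qquad\text{for all }w\in H^1. \tag{8}$$

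Put $u=Qu_0$ and $w=\mathsf D^{-1}u$. The first inequality of the lemma is (8).

Since $z_k-z_0=S_0u_0-S_ku_k$, Lemma A.3 gives $\sum_k\|QX_ku\|_{-1}\lesssim\|z\|$. The operator $\mathsf D^{-1}X_k\mathsf D-X_k=\mathsf D^{-1}[X_k,\mathsf D]$ is pseudodifferential of order zero. Hence, for all $w\in H^1$,
$$\big|\,\|X_k\mathsf Dw\|_{-1}-\|X_kw\|\,\big|\lesssim\|w\|. \tag{9}$$
Also $|\int X_ku|=|\int u\operatorname{div}b_k|\lesssim\|w\|$. Therefore
$$\mathcal E(w)^{1/2}\lesssim\sum_k\|QX_k\mathsf Dw\|_{-1}+\|w\|. \tag{10}$$

It remains to show that $\|w\|\lesssim\sum_k\|QX_k\mathsf Dw\|_{-1}$ for mean-zero $w$. Otherwise there are mean-zero $w_i$ of unit norm for which the right side tends to zero. By (8) and (10), they are bounded in $H^{1/m^\star}$. A subsequence thus converges in $L^2$ to a mean-zero $w$ of unit norm.

The distribution $u=\mathsf Dw$ satisfies $X_ku=c_k$ for constants $c_k$. Then $\sum_kX_k^2u=0$, so $u$ is smooth. Evaluating at a maximum of $u$ gives $c_k=0$. All brackets now annihilate $u$, so $u$ is constant. It has mean zero and hence vanishes, a contradiction. ∎

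## B Proof of Theorem 3.6

If $S_0u=S_{P^b}v$ with $u,v\in H^{s+2}$, then $b\cdot\nabla u$ is constant by Lemma A.3. It vanishes at a maximum of $u$, so it vanishes everywhere.

Suppose $r,r'\in\mathcal R$ have the same optimal policies under all $P^k$. By (1), $r-r'=S_ku_k$ for each $k$, with $u_k\in H^{s+2}$. The observation above gives $u_0\in\mathcal I$. If $b\cdot\nabla u_0=0$, then $r-r'=S_{P^b}u_0$, so the optimal policies also agree under $P^b$.

Conversely, let $u\in\mathcal I$, rescaled so that $S_0u\in\mathcal R$. Since $S_0u=S_ku$, the rewards $S_0u$ and $0$ have the same optimal policies under all $P^k$. Exact transfer to $P^b$ gives $S_0u=S_{P^b}v$ for some $v\in H^{s+2}$, and thus $b\cdot\nabla u=0$.

The vector fields annihilating $\mathcal I\subset C^2$ are closed under sums, brackets and multiplication by smooth functions. If $m^\star<\infty$, they span $\mathbb R^d$ everywhere, so $\mathcal I$ consists of constants. Whenever $\mathcal I$ consists of constants, $r-r'$ above is constant, and exact transfer holds to every law. Conversely, exact transfer to $P^{e_1},\dots,P^{e_d}$ forces $\nabla u=0$ for all $u\in\mathcal I$. ∎

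## C Proof of Theorem 3.7

The exponent $\kappa_{j,m}$ strictly decreases in $m$. It therefore suffices to prove the upper bound for $m=m^\star<\infty$, and the lower bound $\varepsilon_j(\hat\varepsilon)\gtrsim\hat\varepsilon^{\kappa_{j,m}}$ for every integer $1\le m\le m^\star$.

*Step 1: Upper bound.* Let $r,\hat r$ be as in Definition 3.2, and put $u_k=V_k^r-V_k^{\hat r}$. The differences of log-policies are $z_k=r-\hat r-S_ku_k$. By (3) and (7), $\|z\|^2\lesssim\hat\varepsilon$. Lemmas 3.5 and A.2 and interpolation give, with $\kappa=\kappa_{j,m}$,
$$\|Qu_0\|_j\le\|Qu_0\|_{-1+1/m}^{\kappa}\,\|Qu_0\|_{s+2}^{1-\kappa}\lesssim\hat\varepsilon^{\kappa/2}.$$
By (4), $\varepsilon_j(\hat\varepsilon)\lesssim\hat\varepsilon+\hat\varepsilon^\kappa\lesssim\hat\varepsilon^\kappa$.

*Step 2: Adapted coordinates.* Let $m\le m^\star$. Choose $x_0$ where the brackets of length less than $m$ do not span $\mathbb R^d$ (any point, if $m=1$). We claim that there are coordinates $y$ centered at $x_0$ and integers $1\le m_1\le\dots\le m_d=m$ such that, for small $\delta$,
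$$|X_ky_i|\lesssim\delta^{m_i-1}\qquad\text{on }\{|y_l|\le\delta^{m_l}\text{ for all }l\}. \tag{11}$$
For a family of fields whose brackets first span at $x_0$ at length exactly $m$, this is the existence of privileged coordinates (Bellaïche, 1996, Sections 4 and 5). We reduce to that case.

If all $b_k(x_0)=0$, then (11) holds directly in standard coordinates with all $m_i=m$. Otherwise, choose $k$ and a smooth $\zeta$ with $\zeta(x_0)=0$ and $X_k\zeta(x_0)=1$. Enlarge the family by the fields $\zeta^{m-1}\partial_l$, $1\le l\le d$. Each bracket lowers the order of vanishing by at most one, so brackets of length less than $m$ that contain a new field vanish at $x_0$. On the other hand,
$$\operatorname{ad}_{X_k}^{m-1}(\zeta^{m-1}\partial_l)\big|_{x_0}=(m-1)!\,\partial_l .$$
The enlarged family thus first spans at length exactly $m$. Its privileged coordinates satisfy (11).

*Step 3: A poorly observed potential.* Fix a nonzero $\chi\in C_c^\infty((-1,1)^d)$. Let $\varphi$ be the multiple of $\chi(y_1/\delta^{m_1},\dots,y_d/\delta^{m_d})$ with $\|\varphi\|=1$, and put $\Lambda=\delta^{-m}$. The chain rule and (11) give $\|X_k\varphi\|\lesssim\Lambda^{1/m}$. Computing Sobolev norms in the fixed chart $y$ gives $\|\varphi\|_t\asymp\Lambda^t$ for integers $t\ge0$.

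Let $u=c\Lambda^{-(s+3)}\mathsf D\varphi$, $r=S_0u$ and $\hat r=0$. For a small constant $c$, both rewards lie in $\mathcal R$. By (3) and (9),
$$\mathsf{SubOpt}_k(\hat r,\pi_k^r)\lesssim\|X_ku\|_{-1}^2\lesssim\Lambda^{-2(s+3-1/m)} .$$
By (3) and Lemma A.4, for large $\Lambda$,
$$\max_{P\in\mathcal T_j}\mathsf{SubOpt}_P(r,\pi_P^{\hat r})\gtrsim\|Qu\|_j^2\gtrsim\Lambda^{-2(s+2-j)} .$$
Choosing $\Lambda$ so that the first bound equals $\hat\varepsilon$ completes the proof. ∎

## D Proof of Lemma 4.2

### D.1 Regular winds are generic

Both conditions defining regularity are open, by compactness. Pairs of smooth vector fields whose brackets span at every point are dense (Lobry, 1972), so the condition $m^\star<\infty$ is dense for $h\ge2$.

For the second condition, add constant vectors $c_k\in\mathbb R^d$ to the winds. The map $(x,\omega,c)\mapsto\sum_k\omega_k(b_k(x)+c_k)$ is a submersion because $\omega\ne0$. By parametric transversality, $0$ is a regular value of the perturbed $H_0$ for almost every $c$.

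### D.2 The bound

For $t\in\mathbb R^h$, let $\Phi_t$ be the time-one flow of $\sum_kt_kb_k$, so that $\Phi_t^{-1}=\Phi_{-t}$. Let $B\subset\mathbb R^h$ be the ball of a small radius $t_0$, chosen in Step 3. We may assume that $\Lambda$ is large, and we put $\delta=1/\Lambda$.

*Step 1: Reconstruction along flows.* For smooth $w$,
$$w(x)=w(\Phi_tx)-\int_0^1\sum_{k=1}^ht_k\,(X_kw)(\Phi_{\lambda t}x)\,d\lambda .$$
Average over $t\in B$, and change variables from $t$ to $\lambda t$ in the second term. With $w_0=w$ and $w_k=-X_kw$, we obtain
$$w(x)=\sum_{k=0}^h\int_B\gamma_k(t)\,w_k(\Phi_tx)\,dt,$$
where
$$\gamma_0=\frac1{|B|},\qquad\gamma_k(t)=\frac{t_k}{|B|}\int_{|t|/t_0}^1\lambda^{-h-1}d\lambda\quad(k\ge1).$$
All these kernels satisfy $|\gamma_k(t)|\lesssim|t|^{1-h}$. A change of variables in $x$ gives $w[\xi]=\sum_k\int w_k\,p_{k,\xi}$, with
$$p_{k,\xi}(y)=\int_B\gamma_k(t)\,e^{-\mathrm i\xi\cdot\Phi_{-t}y}\det\partial_y\Phi_{-t}(y)\,dt .$$
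By Cauchy–Schwarz and density of smooth functions in $H^1$, we have $g(\xi)\le\sum_k\|p_{k,\xi}\|^2$.

*Step 2: Summing over frequencies.* Let $\beta$ be the uniform probability density on the ball of radius $\delta$ in $\mathbb T$, and let $F=\beta*\beta$. Its Fourier coefficients are nonnegative and summable, and $F[\xi]\ge\cos^2 1$ for $|\xi|\le\Lambda$. Also $0\le F\lesssim\Lambda^d\mathbf 1\{|x|\le2\delta\}$. Expanding the squares in $\sum_\xi F[\xi]\,\|p_{k,\xi}\|^2$ and applying Fourier inversion gives
$$\sum_{|\xi|\le\Lambda}g(\xi)\lesssim\Lambda^d\int_B\int_B|t|^{1-h}|t'|^{1-h}\operatorname{vol}\{y:|\Phi_ty-\Phi_{t'}y|\le2\delta\}\,dt\,dt'. \tag{12}$$
For small $t_0$, both points are close to $y$, so their distance can be computed after lifting to $\mathbb R^d$.

*Step 3: Nearby flows rarely meet.* Write $t'=t+\varrho\omega$ with $\omega\in\mathbb S^{h-1}$ and $0<\varrho\le2t_0$. Then $\Phi_{t'}y-\Phi_ty=\varrho H_{t,\varrho}(y,\omega)$, where
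$$H_{t,\varrho}(y,\omega)=\int_0^1(\partial_t\Phi)_{t+\lambda\varrho\omega}(y)\,\omega\,d\lambda .$$
As $t_0\to0$, these maps converge to $H_0$ in $C^1(\mathbb T\times\mathbb S^{h-1})$, uniformly in $t$ and $\varrho$.

Since $0$ is a regular value, the zero set of $H_0$ is covered by finitely many relatively compact charts, each a product of two balls, in which $H_0$ is the projection onto the first $d$ coordinates. Choose $t_0$ so small that $H_{t,\varrho}-H_0$ is $\frac12$-Lipschitz in each chart, and $|H_{t,\varrho}|\ge c>0$ outside the charts. In a chart, once the remaining coordinates are fixed, the set $\{|H_{t,\varrho}|\le\eta\}$ has diameter at most $4\eta$. Therefore, uniformly in $t$, $\varrho$ and $\eta>0$,
$$\operatorname{vol}\{(y,\omega):|H_{t,\varrho}(y,\omega)|\le\eta\}\lesssim\min\{1,\eta^d\}. \tag{13}$$

*Step 4: Integration.* By symmetry, restrict (12) to $|t'|\ge|t|$. There $|t'|\ge(|t|+\varrho)/3$. Using (13) and polar coordinates in $t$ and in $t'-t$, the double integral is at most a constant times
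$$\int_0^{2t_0}\varrho^{h-1}\min\{1,(\delta/\varrho)^d\}\int_0^{t_0}(\sigma+\varrho)^{1-h}\,d\sigma\,d\varrho .$$
The inner integral is $O(\varrho^{2-h})$ for $h\ge3$, and equals $\log(1+t_0/\varrho)$ for $h=2$. Since $d\ge3$, the whole expression is $O(\delta^2)$ in the first case and $O(\delta^2\log(1/\delta))$ in the second. Multiplying by $\Lambda^d$ proves the lemma. ∎

## E Proof of Theorem 4.1

### E.1 Upper bounds

Let $\ell=(\log\pi_k^r)_k\in\mathcal Z$ and $V=V_0^r$.

*Step 1: Linear functionals of the log-policies.* We show that every fixed $\phi\in L^2$ satisfies
$$\mathbb E|\langle\phi,\hat\ell-\ell\rangle|^2\lesssim\|\phi\|^2/n. \tag{14}$$
It suffices to treat one expert, with occupancy density $\mu$. Let $\zeta=\hat\mu-\Pi_N\mu$, which has expectation zero. Since $\ell=\Gamma(\mu)$ and $\Gamma$ has bounded derivatives, we have pointwise
$$\hat\ell-\ell=\Gamma'(\mu)\zeta+O\big(|\zeta|^2+|\Pi_N\mu-\mu|\big).$$
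The pairing of $\phi$ with the first term is the centered empirical mean of the function $\Pi_N(\Gamma'(\mu)^\top\phi)$. Since $\mu$ is bounded, its variance is $\lesssim\|\phi\|^2/n$.

Each summand defining $\hat\mu(x,a)$ has size $O(N^d)$ and second moment $O(N^d)$. Expanding the fourth moment gives
$$\mathbb E|\zeta(x)|^4\lesssim N^{2d}/n^2+N^{3d}/n^3\lesssim1/n .$$
By Lemma A.2, $\|\Pi_N\mu-\mu\|^2\lesssim N^{-2s}\le1/n$. The remainder thus has expected squared $L^2$ norm $O(1/n)$, and Cauchy–Schwarz proves (14).

*Step 2: The first expert's policy.* Apply (14) to Fourier modes and use $\|\ell_0\|_s\lesssim1$. This gives
$$\mathbb E\|\Pi_{N'}\hat\ell_0-\ell_0\|^2\lesssim N'^d/n+N'^{-2s}\lesssim n^{-2s/(2s+d)} .$$

*Step 3: The potential.* By (5), $\langle\phi_\xi,\ell\rangle=V[\xi]$. Combining (5), (14), Lemma 4.2 and $\|V\|_{s+2}\lesssim1$, we obtain
$$
\begin{aligned}
\mathbb E\|\hat V-QV\|_j^2&\lesssim\Lambda^{-2(s+2-j)}+\frac{\Lambda^{2j+2}}n\sum_{|\xi|\le\Lambda}g(\xi)\\
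&\lesssim\Lambda^{-2(s+2-j)}+\frac{\lambda_n\Lambda^{2j+d}}n\ \lesssim\ (n/\lambda_n)^{-\frac{2(s+2-j)}{2s+d+4}} .
\end{aligned}
$$

*Step 4: Transfer.* We have $r-\hat r-S_0(V-\hat V)=\ell_0-\Pi_{N'}\hat\ell_0$. By (4),
$$\mathfrak M_j(n)\lesssim n^{-\frac{2s}{2s+d}}+(n/\lambda_n)^{-\frac{2(s+2-j)}{2s+d+4}} .$$
For $j=0$ the first term dominates. For $j=1$ the second dominates, since $2s>d$. ∎

### E.2 A general lower bound

Let $\mathbb P_r$ be the law of all the data under reward $r$. Consider one demonstration under two policies $\pi,\pi'$. By Girsanov's theorem and the chain rule, the KL divergence between its two laws is at most a constant times
$$\int\nu^\pi\big(|f^\pi-f^{\pi'}|^2+\mathrm{KL}(\pi\|\pi')\big).$$
Pinsker's inequality bounds the first term by a multiple of the second. Hence (2) gives
$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\lesssim n\sum_{k=0}^h\mathsf{SubOpt}_k(r',\pi_k^r). \tag{15}$$
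We now apply Assouad's method (Tsybakov, 2009), giving larger amplitudes to potentials that are harder to observe.

**Lemma E.1.** Let $(\psi_i)$ be finitely many smooth functions. Suppose that, for all real coefficient vectors $\alpha$ and with constants independent of $\Lambda$,
$$\Big\|\sum_i\alpha_i\psi_i\Big\|_{s+2}\lesssim\Lambda^{s+2}|\alpha|,\qquad\Big\|Q\sum_i\alpha_i\psi_i\Big\|_j\gtrsim\Lambda^j|\alpha|. \tag{16}$$
Let $q_i>0$ satisfy $\sum_k\|X_k\psi_i\|_{-1}^2\le q_i$, and put $Z=\sum_i1/q_i$. If $Z\Lambda^{2s+4}\ge n$, then $\mathfrak M_j(n)\gtrsim\Lambda^{-2(s+2-j)}$.

*Proof.* Set $\alpha_i^2=c\Lambda^{-2s-4}/(q_iZ)$. For a sign vector $\theta$, let $r_\theta=S_0\sum_i\theta_i\alpha_i\psi_i$. For small $c$, all these rewards lie in $\mathcal R$. If $\theta,\theta'$ differ only in coordinate $i$, then (15) and (3) give
$$\mathrm{KL}(\mathbb P_{r_\theta}\|\mathbb P_{r_{\theta'}})\lesssim n\alpha_i^2q_i\le c .$$
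Choose $c$ so that the total variation distance is at most $1/2$. Under a uniform prior on $\theta$, every estimator of $\theta_i$ then errs with probability at least $1/4$.

Let a learner output policies $(\hat\pi_P)_{P\in\mathcal T_j}$. Let $\hat\theta$ minimize $\sum_{P\in\mathcal T_j}\|\hat\pi_P-\pi_P^{r_{\hat\theta}}\|^2$. By (3), the triangle inequality, Lemma A.4 and (16),
$$\max_{P\in\mathcal T_j}\mathsf{SubOpt}_P(r_\theta,\hat\pi_P)\gtrsim\sum_{P\in\mathcal T_j}\|\pi_P^{r_{\hat\theta}}-\pi_P^{r_\theta}\|^2\gtrsim\Lambda^{2j}\sum_i\alpha_i^2\,\mathbf 1\{\hat\theta_i\ne\theta_i\}.$$
Taking expectations and using $\sum_i\alpha_i^2=c\Lambda^{-2s-4}$ proves the claim. ∎

### E.3 Constructions

**Any number of experts.** Take $\psi_\xi=\sqrt2\cos(\xi\cdot x)$ for $\xi\in\mathbb Z^d\cap[\Lambda,2\Lambda]^d$. These functions satisfy (16), and $\|X_k\psi_\xi\|_{-1}\lesssim1$. Thus $Z\gtrsim\Lambda^d$. Taking $\Lambda$ to be a large multiple of $n^{1/(2s+d+4)}$ gives
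$$\mathfrak M_1(n)\gtrsim n^{-\frac{2(s+1)}{2s+d+4}} .$$

**Two experts.** Choose local coordinates $y=(y_1,y')$ on a neighborhood of $[-2\pi,2\pi]^d$ in which $X_1=c\,\partial_{y_1}$ for a constant $c$. If $b_1\not\equiv0$, they exist by the flow-box theorem and a rescaling. If $b_1\equiv0$, any chart works with $c=0$.

Let $\chi\in C_c^\infty((-2\pi,2\pi)^d)$ equal one on $[-\pi,\pi]^d$, and set
$$\psi_\eta=\chi(y)\cos(\eta\cdot y'),\qquad\eta\in\mathbb Z^{d-1}\cap[\Lambda,2\Lambda]^{d-1}.$$
The first bound in (16) follows from Leibniz's rule and Parseval's identity. The second follows by restricting to $[-\pi,\pi]^d$. There the cosines are orthogonal to each other and to constants, and their gradients are also orthogonal.

Since $X_1\psi_\eta=c(\partial_{y_1}\chi)\cos(\eta\cdot y')$, one integration by parts in $y_2$ gives $\|X_1\psi_\eta\|_{-1}\lesssim1/\Lambda$. Thus $Z\gtrsim\Lambda^{d+1}$, and Lemma E.1 yields
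$$\mathfrak M_j(n)\gtrsim n^{-\frac{2(s+2-j)}{2s+d+5}},\qquad j\in\{0,1\}.$$

**Three experts.** We use wave packets, of which those oscillating across both winds are the hardest to observe. Let $L$ be a large integer and $\Lambda=L^2$. Fix an even, real $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{p\in\mathbb Z^d}\chi(\cdot+p)^2=1$. Define the real function
$$\varphi(x)=L^{-d/2}\sum_{\xi\in\mathbb Z^d}\chi(\xi/L)\,e^{\mathrm i\xi\cdot x}.$$
Let $\mathcal G$ be the grid $(2\pi/L)\mathbb Z^d$ in $\mathbb T$, which has $L^d$ points. Grouping frequencies modulo $L$ shows that, for $y\in\mathcal G$,
$$\langle\varphi,\varphi(\cdot-y)\rangle=L^{-d}\sum_{\xi\bmod L}e^{\mathrm i\xi\cdot y}=\mathbf 1\{y=0\}.$$
Parseval's identity gives $\|\nabla\varphi\|\lesssim L$. Since $\chi$ is Lipschitz, it also gives $\|(e^{\mathrm ix_l}-1)\varphi\|\lesssim1/L$ for each $l$. Hence $\|\operatorname{dist}(\cdot,0)\varphi\|\lesssim1/L$.

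Take one representative of each pair $\pm p\in\mathbb Z^d$ with $L\le|p|\le2L$, and set
$$\psi_{y,p}(x)=\sqrt2\cos(2Lp\cdot x)\,\varphi(x-y),\qquad y\in\mathcal G .$$
The frequency cubes $\pm2Lp+(-L,L)^d$ are pairwise disjoint. The functions $\psi_{y,p}$ are therefore orthonormal. Their frequencies satisfy $\Lambda\le|\xi|\le5\Lambda$, so (16) holds.

Using $|(b_k(x)-b_k(y))\cdot p|\lesssim L\operatorname{dist}(x,y)$ and the bounds on $\varphi$, we get
$$\|X_k\psi_{y,p}\|\lesssim L\,(1+|b_k(y)\cdot p|).$$
The part $\Pi_{\Lambda/2}X_k\psi_{y,p}$ involves only Fourier coefficients of $b_k$ at frequencies at least $\Lambda/2$. Since $b_k$ is smooth, this part has $L^2$ norm $O(1/\Lambda)$. The remaining part gains a factor $O(1/\Lambda)$ in $H^{-1}$. We may thus take
$$q_{y,p}=CL^{-2}\big(1+|b_1(y)\cdot p|^2+|b_2(y)\cdot p|^2\big).$$

For each $y$, choose a subspace $W_y$ of dimension $d-2\ge1$ orthogonal to $b_1(y)$ and $b_2(y)$. Then $q_{y,p}\lesssim L^{-2}(1+\operatorname{dist}(p,W_y)^2)$. The function $1+\operatorname{dist}(\cdot,W_y)^2$ varies by a bounded factor on unit cubes, so we can compare the sum over $p$ with an integral. Restrict the integral to points whose component in $W_y$ has length in $[1.2L,1.5L]$ and whose orthogonal component has length at most $L$. This gives
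$$\sum_p\frac1{q_{y,p}}\gtrsim L^2\,L^{d-2}\int_{v\in\mathbb R^2,\,|v|\le L}\frac{dv}{1+|v|^2}\gtrsim L^d\log L .$$
Summing over $y$ gives $Z\gtrsim\Lambda^d\log\Lambda$. The hypothesis of Lemma E.1 therefore holds with $\Lambda\asymp(n/\log n)^{1/(2s+d+4)}$, and
$$\mathfrak M_1(n)\gtrsim(n/\log n)^{-\frac{2(s+1)}{2s+d+4}} .$$

**The imitation bound.** Use the cosines of the first construction, with $\Lambda=n^{1/(2s+d)}$ and $\alpha_i^2=c/n$. Let $u_\theta=\sum_i\theta_i\alpha_i\psi_i$, so that $\|u_\theta\|_s^2\lesssim c$. Fix an action $a_*$ and put
$$r_\theta(\cdot,a)=u_\theta\mathbf 1\{a=a_*\}-\log\frac{e^{u_\theta}+|\mathcal A|-1}{|\mathcal A|}.$$
Since $H^s$ is a Banach algebra, $r_\theta\in\mathcal R$ for small $c$. We have $\sum_ae^{r_\theta}=|\mathcal A|$. Under every transition law, the value function is therefore constant and the optimal policy is $\pi_\theta=e^{r_\theta}/|\mathcal A|$. Moreover,
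$$\|\pi_\theta-\pi_{\theta'}\|\asymp\|r_\theta-r_{\theta'}\|\asymp\|u_\theta-u_{\theta'}\| .$$
By (15) and (3), neighboring sign vectors give KL divergence $O(c)$. The argument of Lemma E.1 now bounds the risk below by a multiple of $\sum_i\alpha_i^2\asymp n^{-2s/(2s+d)}$. It applies to any single target, including one of the experts' own environments. This completes the proof of Theorem 4.1. ∎
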